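# A Logarithmic Lower Bound for Conditioning in MIMO Radar with Arbitrary Pulses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the on-grid MIMO radar model analyzed by Dorsch and Rauhut, with $N_T$ closely spaced transmitters, $N_R$ widely spaced receivers and $N_t$ time samples. We ask whether logarithmic oversampling is still needed when the $s$ target locations are known and the pulses may be designed for them. We construct perfectly balanced supports, with at least two targets per angle class, for which it is. Whatever the pulses, the smallest singular value of the restricted measurement matrix can be comparable to the largest column norm of the full matrix only if $N_RN_t\gtrsim s\log\min\{N_R,N_t\}$. Gaussian pulses attain this order when the three dimensions are polynomially related. For Doppler-free scenes and $N_T\ge N_R$, our construction and a signing theorem of Kathuria give the exact order $s\log(2N_R)$ for every pulse length. Averaged error measures behave differently. For Gaussian pulses and any $\eta$-balanced support, we bound the Gram determinant from below as soon as $N_RN_t>2\eta s$. Under an additional balancedness condition at the transmitters, suitable pulses give bounded mean-square error per target at constant oversampling.**

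## I. Introduction

A MIMO (multiple-input multiple-output) radar probes a scene with several pulses at once and records the echoes at several antennas. After discretizing azimuth, range and Doppler shift, one has $N_RN_t$ linear measurements of a sparse vector of reflectivities. Dorsch and Rauhut [1], [2] observed that the azimuths fall into $N_R$ mutually orthogonal classes. Their recovery guarantee involves the number $s$ of targets, a parameter $\eta$ describing how evenly the targets fill these classes, and three logarithmic factors. Its main ingredient is that the columns belonging to the true targets form a well-conditioned matrix.

In compressed sensing, a logarithm is usually the price of not knowing the support or of choosing the measurements at random. The purpose of this paper is to show that in MIMO radar a logarithm remains when both causes are removed. It arises because all angle classes have to share the same pulses. We exhibit a single support on which every choice of pulses is ill-conditioned unless there is logarithmic oversampling (Theorem 1). The bound has the right order for polynomially related dimensions, and for Doppler-free scenes when there are at least as many transmitters as occupied classes (Corollary 1).

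We then show that the logarithm is absent from two averaged criteria. The first is the Gram determinant for Gaussian pulses, provided that $N_RN_t>2\eta s$ (Theorem 3). The second is the mean-square error for designed pulses, provided that the load on the transmit array is bounded as well (Theorem 4). Neither result assumes anything about the delays and Doppler shifts of the targets.

*Notation.* We write $e(x)=e^{2\pi ix}$ and $n=N_t$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ the semidefinite order, and $\sigma_{\min},\sigma_{\max}$ the extreme singular values. Products of vectors are entrywise. The constants $C,c_0>0$ are absolute and may change between occurrences.

## II. MIMO Measurement Model

We use the model of [1]–[3] with the antenna spacings $d_T=1/2$ and $d_R=N_T/2$. The grid consists of the $N=N_TN_Rn^2$ triples
$$(\tau,\beta,f)\in\mathbb Z_n\times\mathbb Z_{N_TN_R}\times\mathbb Z_n$$
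of delay, angle and Doppler shift. Translations and modulations act on $\mathbb C^n$ by $(T_\tau g)(u)=g(u-\tau)$ and $(M_fg)(u)=e(fu/n)g(u)$. The $n^2$ unitary matrices $M_fT_\tau$ commute up to phases and form an orthogonal basis of $\mathbb C^{n\times n}$.

Given pulses $\mathbf s_0,\dots,\mathbf s_{N_T-1}\in\mathbb C^n$, not all zero, the signal radiated in direction $\theta\in\mathbb R$ is
$$g_\theta=\frac1{\sqrt{N_Tn}}\sum_{j=0}^{N_T-1}e\Big(\frac{j\theta}{N_TN_R}\Big)\mathbf s_j .$$
The measurement matrix $A$, scaled by $(N_TN_Rn)^{-1/2}$ as in [1], has the columns
$$r_\beta\otimes M_fT_\tau g_\beta,\qquad r_\beta=N_R^{-1/2}\big(e(j\beta/N_R)\big)_{j=0}^{N_R-1}.$$
Its largest column norm is
$$\Gamma=\max_\beta\|g_\beta\|.$$
By *Gaussian pulses* we mean independent standard complex Gaussian vectors $\mathbf s_j$.

The vector $r_\beta$ depends only on the *angle class* $c=\beta\bmod N_R$, and different classes give orthogonal vectors. Let $S$ be a support of size $s\ge1$, let $A_S$ be the corresponding column submatrix, and let $S_c$ be the part of $S$ in class $c$. Then
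$$A_S^*A_S=\bigoplus_c A_c^*A_c, \tag{1}$$
where $A_c\in\mathbb C^{n\times|S_c|}$ has the columns $M_fT_\tau g_\beta$, $(\tau,\beta,f)\in S_c$.

Throughout, $J$ is the number of occupied classes and $k=\max_c|S_c|$. The smallest $\eta$ for which $S$ is $\eta$-balanced in the sense of [1] is $\eta=kN_R/s$. We call
$$\rho=\frac kn=\frac{\eta s}{N_RN_t}$$
the *load* of $S$. A support is *Doppler-free* if all its targets have $f=0$.

## III. Recovery with Known Support

Suppose that $S$ is known and that $A_Sx$ is observed with noise. Least squares on $S$ is the debiasing step used in [2], [3]. For noise of norm at most one, its worst-case error is $1/\sigma_{\min}(A_S)$. No method does better, because $x$ and $-x$ are both consistent with the observation $0$ whenever $\|A_Sx\|\le1$. For white noise of unit variance the error covariance is $(A_S^*A_S)^{-1}$. Its trace is the mean-square error, and its determinant governs the volume of the confidence ellipsoids.

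Since pulses can be rescaled, we compare $\sigma_{\min}(A_S)$ with $\Gamma$, the response to a single target in the best illuminated direction.

**Definition 1.** *A support $S$ is called resolvable if there are pulses with $\sigma_{\min}(A_S)\ge\Gamma/2$.*

Counting dimensions in (1) gives the necessary condition $k\le n$. For a single generic window, any $n$ time-frequency shifts are indeed linearly independent [4], [5]. This fact underlies operator sampling [6], but it gives no bound on the noise amplification. If the blocks $A_c$ had independent Gaussian entries, then $n\gtrsim k+\log J$ would make all of them well-conditioned, see [7, Ch. 9]. Thus the block structure alone does not cost a logarithmic factor.

Logarithmic obstructions for random designs are commonly obtained from Dirac combs [8]. The dependence of random Gabor matrices on the structure of the index set is studied in [9]. There are also obstructions for all designs of a given type, such as the lower bound for the restricted isometry property in [1] and Bourgain's example for Walsh characters in [10]. In those arguments the bad vector is chosen, along with its support, after the design. Here the support is announced first.

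## IV. Random Pulses

The nonuniform guarantees of [1], [2] require $N_RN_t\gtrsim\eta s\log^3N$ at a fixed failure probability. For one Steinhaus window, Pfander and Rauhut [11] showed that a single logarithm suffices for conditioning. We record the MIMO counterpart as a benchmark. It uses the same tools as [1], namely decoupling and a noncommutative Khintchine inequality.

**Proposition 1.** *Fix $S$ and $\delta,\varepsilon\in(0,1)$, and take Gaussian pulses. If*
$$N_RN_t\ge C\delta^{-2}\eta s\log(2N/\varepsilon),$$
*then $\|A_S^*A_S-I\|\le\delta$ and $\Gamma^2\le1+\delta$ with probability at least $1-\varepsilon$.*

*Proof.* Within one class, the vectors $\sqrt n\,g_\beta$ arise from the pulses by a unitary transformation. Hence the $g_\beta$ of that class are independent Gaussian vectors with covariance $I/n$.

Call a random matrix *admissible* if it has at most $k$ columns $U_ig_{\beta(i)}$, where the $g_\beta$ are such vectors, the $U_i$ are fixed unitary matrices, and $\operatorname{tr}U_i^*U_l=0$ whenever $i\ne l$ and $\beta(i)=\beta(l)$. Every admissible $B$ satisfies $\mathbb EB^*B=I$. Put $r=\log(8N/\varepsilon)$, and let $D<\infty$ be the supremum of $(\mathbb E\|B^*B-I\|^r)^{1/r}$ over all admissible $B$.

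Let $B'$ be an independent copy of $B$. The matrices $(B\pm B')/\sqrt2$ are again independent copies, so Jensen's inequality gives
$$\mathbb E\|B^*B-I\|^r\le\mathbb E\|B^*B-B'^*B'\|^r\le2^r\,\mathbb E\|B^*B'\|^r .$$
Conditionally on $B$, the matrix $Z=B^*B'$ is centered Gaussian. Since $r\ge\log(8k)$, integration of the tail bound [12, Theorem 1.5] yields
$$(\mathbb E'\|Z\|^r)^{1/r}\le C\sqrt r\,\max\{\|\mathbb E'ZZ^*\|,\|\mathbb E'Z^*Z\|\}^{1/2}.$$

We have $\mathbb E'ZZ^*\preceq\rho B^*B$. For each column $b_i$ of $B$, let $B_{\beta,i}$ be the admissible matrix with columns $U_l^*b_i$, $\beta(l)=\beta$. For a unit vector $x$ with blocks $x_\beta$,
$$\mathbb E'\|Zx\|^2=\frac1n\sum_{\beta,i}\|B_{\beta,i}\overline{x_\beta}\|^2\le\rho\max_{\beta,i}\|B_{\beta,i}\|^2 .$$
At most $k^2+1$ admissible matrices occur in these two bounds, and $(k^2+1)^{1/r}\le e^2$. It follows that $D\le C\sqrt{r\rho(1+D)}$, so the hypothesis gives $D\le\delta/e$. Markov's inequality and a union bound over the classes and the individual columns finish the proof. ∎

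## V. Lower Bound for Arbitrary Pulses

Our first main result applies to all pulses, including those optimized for the support.

**Theorem 1.** *Let $2\le k\le N_t$, $1\le J\le N_R$ and $\rho=k/N_t$. There is a support $S$ with exactly $k$ targets in each of $J$ classes, and no others, such that all pulses satisfy*
$$\sigma_{\min}(A_S)\le C\exp\big(-c_0\sqrt{\rho\log\Lambda}\,\big)\,\Gamma. \tag{2}$$
*This holds in each of the following two versions:*

*(a) $\Lambda=\min\{J,N_t\}$;*

*(b) $\Lambda=\min\{J,N_T\}$, and $S$ is Doppler-free.*

*If $k$ is even and $k/2$ divides $N_t$, then in both versions $S$ can be chosen so that all pulses satisfy*
$$\sigma_{\min}(A_S)\le C\Lambda^{-\rho/12}\,\Gamma. \tag{3}$$
*If $J=N_R$ and $k\ge N_T$, then $S$ can be chosen so that these bounds hold with $\sigma_{\max}(A_S)$ in place of $\Gamma$.*

For $J=N_R$ the support is perfectly balanced, that is, $\eta=1$. At any fixed load, its noise amplification is nevertheless unbounded as $\Lambda\to\infty$. Under the divisibility condition it grows like a power of $\Lambda$.

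The proof rests on the fact that among $L$ signals, two must nearly agree on a set of about $\log L$ samples. Each possible pair is assigned its own angle class. That class contains enough targets to cut out the matching samples and subtract them. We first construct the cutoff.

**Lemma 1.** *Let $2\le k\le n$, $b=\lfloor k/2\rfloor$, and let $j\ge1$ be an integer. There are a unit vector $a\in\mathbb C^n$ in the span of the characters $u\mapsto e(fu/n)$, $0\le f<b$, and a set $E\subset\mathbb Z_n$ such that*
$$|E|\le120j/\rho,\qquad\|a1_{E^c}\|\le2^{-j}.$$

*Proof.* Put $r=2j+6$, $d=\lceil b/r\rceil$ and $D(u)=d^{-1}\sum_{f=0}^{d-1}e(fu/n)$. Since $r(d-1)<b$, the vector $a=D^r/\|D^r\|$ lies in the required span. Represent residues by $|u|\le n/2$.

From $|D(u)-1|\le\pi d|u|/n$ we get $|D(u)|^r\ge1/2$ for $|u|\le n/(2\pi dr)$. Hence $\|D^r\|^2\ge n/(8\pi dr)$.

Let $U=\lceil n/d\rceil\le2n/d$ and $E=\{|u|\le U\}$. Outside $E$ we have $|D(u)|\le U/(2|u|)$, so $\|D^r1_{E^c}\|^2\le2U4^{-r}$. Therefore
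$$\|a1_{E^c}\|^2\le32\pi r4^{-r}\le64\cdot2^{-r}=4^{-j}.$$
Finally, $|E|\le5n/d\le5nr/b\le120j/\rho$, because $b\ge k/3$ and $r\le8j$. ∎

*Proof of Theorem 1.* We always have $\sigma_{\min}(A_S)\le\min\{\Gamma,\sigma_{\max}(A_S)\}$. We refer to this as the trivial bound.

*Step 1: the support.* Let $L=\lfloor\Lambda^{1/3}\rfloor$ and let $F\subset\mathbb Z_n$ be a set of size $b=\lfloor k/2\rfloor$, specified in Step 4. Assign distinct classes $c\in\{1,\dots,\binom L2\}$ to the pairs $\{i,i'\}\subset\{0,\dots,L-1\}$. In the class $c$ of the pair $\{i,i'\}$, place the targets
$$\begin{aligned}&(i,c,f),\ (i',c,f),&&f\in F,&&\text{in version (a)},\\&(f,c+iN_R,0),\ (f,c+i'N_R,0),&&f\in F,&&\text{in version (b)}.\end{aligned}$$
Add targets until each of the classes $1,\dots,J$ has exactly $k$, using zero Doppler shift in version (b). If $J=N_R$ and $k\ge N_T$, do this so that every angle in every unassigned class is occupied.

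*Step 2: neighboring classes see similar signals.* Fix any pulses, scaled so that $\sup_{\theta\in\mathbb R}\|g_\theta\|=1$. Bernstein's inequality, applied to the trigonometric polynomials $\langle g_\theta,v\rangle$, gives
$$\|\partial_\theta g_\theta\|\le2\pi/N_R. \tag{4}$$
Let $\mathcal F$ be the unitary Fourier transform satisfying $\mathcal FT_f=M_f\mathcal F$. Define $h_i(\theta)=T_ig_\theta$ in version (a) and $h_i(\theta)=\mathcal Fg_{\theta+iN_R}$ in version (b). Up to a common unitary map, the block $A_c$ of the pair $\{i,i'\}$ contains the columns
$$M_fh_i(c),\quad M_fh_{i'}(c),\qquad f\in F. \tag{5}$$
Define the vector $\Delta_i=\int_0^{L^2}|\partial_\theta h_i(\theta)|\,d\theta$ entrywise. For every assigned class $c$ we have $|h_i(c)-h_i(0)|\le\Delta_i$ entrywise. By (4) and $L^3\le N_R$,
$$\|\Delta_i\|\le2\pi L^2/N_R\le2\pi/L .$$

*Step 3: two signals nearly agree.* Suppose that $a$ is a unit vector in the span of the characters with frequencies in $F$, and that a nonempty set $E$ and a number $0<\varepsilon\le1$ satisfy
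$$\|a1_{E^c}\|\le\varepsilon,\qquad L>2(3/\varepsilon)^{2|E|}. \tag{6}$$
We claim that $\sigma_{\min}(A_S)\le9\varepsilon$. Note that (6) implies $L>18$ and $\|\Delta_i\|\le\varepsilon$.

For $t\in\mathbb Z_n$ put $a_t=\sqrt n\,T_ta$, $a_t'=\sqrt n\,T_t(a1_E)$ and $a_t''=a_t-a_t'$. Consider
$$w_i(t)=\|a_t'h_i(0)\|^2+\varepsilon^{-2}\|a_t''h_i(0)\|^2+\varepsilon^{-2}\|a_t\Delta_i\|^2 .$$
For any two vectors $v,h$ we have $\sum_t\|(T_tv)h\|^2=\|v\|^2\|h\|^2$. Thus the average of $w_i(t)$ over $t$ is at most $3$ for every $i$. Fix $t$ such that the average over $i$ is at most $3$. At least $L/2$ indices then satisfy $w_i(t)\le6$.

For these indices, the vectors $a_t'h_i(0)$ lie in a ball of radius $\sqrt6$ in a space of real dimension $2|E|$. By comparison of volumes, this ball contains at most $(3/\varepsilon)^{2|E|}$ points with mutual distances exceeding $\sqrt6\varepsilon$. By (6), two of the indices, say $i\ne i'$, satisfy
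$$\|a_t'(h_i(0)-h_{i'}(0))\|\le\sqrt6\varepsilon .$$
Let $c$ be the class of this pair. Adding the two terms with $a_t''$ and the two terms with $\Delta_i,\Delta_{i'}$, we obtain
$$\|a_t(h_i(c)-h_{i'}(c))\|\le5\sqrt6\,\varepsilon .$$
Now $a_t(u)=\sum_{f\in F}x_fe(fu/n)$ with $\sum_f|x_f|^2=1$. So the vector on the left is a combination of the columns (5), with a coefficient vector of norm $\sqrt2$. This proves the claim, since $5\sqrt3<9$.

Under (6) we have $N_R\ge L^3>18^3$, so (4) gives $\Gamma\ge1-\pi/N_R\ge1/2$. If $J=N_R$ and $k\ge N_T$, every real $\theta$ is within distance $L^2$ of an occupied angle. In that case (4) also gives $\sigma_{\max}(A_S)\ge1-2\pi/L\ge1/2$. Hence the ratios to be estimated are at most $18\varepsilon$.

*Step 4: the parameters.* For (2), take $F=\{0,\dots,b-1\}$ and $j=\lfloor\sqrt{\rho\log\Lambda/1500}\rfloor$. If $j=0$, the trivial bound suffices. Otherwise take $a,E$ from Lemma 1 and $\varepsilon=2^{-j}$. Then
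$$\log\big(2(3/\varepsilon)^{2|E|}\big)\le433j^2/\rho<499j^2/\rho\le\tfrac13\log\Lambda-\log2\le\log L .$$
Thus (6) holds, and (2) follows.

For (3), take $F=(n/b)\mathbb Z_n$, $E=b\mathbb Z_n$ and $a=|E|^{-1/2}1_E$. Then $|E|=2/\rho$, and $a$ has its frequencies in $F$. Put
$$\varepsilon=4(2/L)^{\rho/4}\le6\Lambda^{-\rho/12}.$$
If $\varepsilon\le1$, then (6) holds. Otherwise the trivial bound suffices. ∎

## VI. A Matching Estimate for Doppler-Free Scenes

If the pulses are very long, the logarithm in Proposition 1 is much larger than the one in Theorem 1. For Doppler-free scenes, designed pulses remove the pulse length from the logarithm.

**Theorem 2.** *Let $S$ be a Doppler-free support occupying $J$ classes, and let $0<\delta\le1/2$. If*
$$N_RN_t\ge C\delta^{-2}\eta s\log(2J),$$
*then there are pulses for which every column of $A$ has norm one and $\|A_S^*A_S-I\|\le\delta$.*

We deduce this from Kathuria's higher-rank extension [13, Theorem 1.1] of the theorem of Marcus, Spielman and Srivastava [14]. It states that if positive semidefinite matrices $Q_i$ have sum $I$, norm at most $\epsilon$ and rank at most $r$, then there are signs $\chi_i$ with
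$$\Big\|\sum_i\chi_iQ_i\Big\|\le10^4\sqrt{\epsilon\log(2r)}. \tag{7}$$
We combine it with the usual rounding by repeated halving, see [15].

*Proof.* We assign each frequency $u\in\mathbb Z_n$ to one transmitter $j(u)$. That is, $(\mathcal F\mathbf s_j)(u)=\sqrt{N_T}$ if $j=j(u)$, and $(\mathcal F\mathbf s_j)(u)=0$ otherwise. Then $\|g_\beta\|=1$ for all $\beta$, and $A_S^*A_S=\sum_uV_{u,j(u)}$. Here $V_{u,j}=\bigoplus_cv_c^*v_c$ with the row vectors
$$v_c=n^{-1/2}\Big(e\Big(\frac{\tau u}n+\frac{j\beta}{N_TN_R}\Big)\Big)_{(\tau,\beta,0)\in S_c}.$$
Each $V_{u,j}$ has norm at most $\rho$ and rank at most $J$. Orthogonality of characters gives $N_T^{-1}\sum_{u,j}V_{u,j}=I$.

Give each frequency a list of $2^l$ transmitters, with repetitions allowed, and put
$$Y_l=2^{-l}\sum_u\ \sum_{j\text{ in the list of }u}V_{u,j}.$$
For large $l$, nearly uniform lists give $\|Y_l-I\|\le\delta/2$. We halve the lists until $l=0$.

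Suppose that $l\ge1$ and $\|Y_l-I\|\le1/2$. Split each list into pairs. To a pair with matrices $V,V'$ associate
$$Q=2^{-l}\operatorname{diag}(V+V',\,2V+V').$$
The sum $\Sigma$ of all these matrices satisfies $I/2\preceq\Sigma\preceq3I$. The matrices $\Sigma^{-1/2}Q\Sigma^{-1/2}$ have sum $I$, norm at most $6\rho2^{-l}$ and rank at most $4J$. Choose signs by (7). Keep the first member of a pair if its sign is positive, and the second otherwise. Since $V-V'=2(2V+V')-3(V+V')$,
$$\|Y_{l-1}-Y_l\|=\Big\|2^{-l}\sum_{\text{pairs}}\chi\,(V-V')\Big\|\le C\sqrt{\rho2^{-l}\log(2J)} .$$
By the hypothesis, the sum of these bounds over $l\ge1$ is at most $\delta/2$. So the procedure continues down to $Y_0$, which is the required Gram matrix. ∎

**Corollary 1.** *Let $2\le k\le N_t$ and $1\le J\le N_R$. Consider the supports that occupy at most $J$ classes, with at most $k$ targets in each.*

*(i) Suppose $N_T\ge J$. For all Doppler-free supports of this kind to be resolvable, $N_t\ge Ck\log(2J)$ is sufficient and $N_t\ge c_0k\log(2J)$ is necessary.*

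*(ii) Suppose $\min\{J,N_t\}\ge N^\alpha$ with $\alpha>0$. For all supports of this kind to be resolvable, $N_t\ge Ck\log N$ is sufficient and $N_t\ge c_0\alpha k\log N$ is necessary.*

*Proof.* Sufficiency follows from Theorem 2 and Proposition 1 with $\delta=\varepsilon=1/2$. If the support in Theorem 1 is resolvable, then (2) gives $\rho\log\Lambda\le C$. Together with $\rho\le1$, this gives necessity. ∎

With $s=kJ$ and $\eta=N_R/J$, the threshold in (i) reads
$$N_RN_t\asymp\eta s\log(2N_R/\eta).$$
By Theorem 2, any one Doppler-free class can be served with $N_t\gtrsim k$. The logarithm is therefore exactly the cost of serving all classes with the same pulses.

## VII. Estimates without Logarithms

We return to the full grid and consider averaged criteria. The first result covers Gaussian pulses and every support of load below $1/2$, including those constructed in Theorem 1.

**Theorem 3.** *Let $S$ occupy $J$ classes and satisfy $N_RN_t>2\eta s$. For Gaussian pulses,*
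$$\mathbb E\,\det(A_S^*A_S)^{-1/J}\le(1-2\rho)^{-s/J}.$$
*In particular, for $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$\det(A_S^*A_S)^{1/s}\ge\Big(1-\frac{2\eta s}{N_RN_t}\Big)\varepsilon^{J/s}.$$

The hypothesis is optimal up to the factor two, because the determinant vanishes if $N_RN_t<\eta s$.

For the mean-square error we need a second balancedness parameter. Observe that $\eta=(N_R/s)\,\|\sum_{(\tau,\beta,f)\in S}r_\beta r_\beta^*\|$. With the transmit steering vectors $b_\beta=N_T^{-1/2}\big(e(j\beta/(N_TN_R))\big)_{j=0}^{N_T-1}$, we define analogously
$$\eta_T=\frac{N_T}s\Big\|\sum_{(\tau,\beta,f)\in S}b_\beta b_\beta^*\Big\|\in[1,N_T],\qquad\rho_T=\frac{\eta_Ts}{N_TN_t}.$$

**Theorem 4.** *Suppose that $\sqrt\rho+\sqrt{\rho_T}\le1$, and let $\kappa$ be the smaller root of $(1+\rho\kappa)(1+\rho_T\kappa)=\kappa$. Then there are pulses with $\sum_j\|\mathbf s_j\|^2=N_TN_t$ such that*
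$$\operatorname{tr}(A_S^*A_S)^{-1}\le\kappa s .$$
*No pulses of this energy achieve a value below $s/\eta_T$.*

We have $\kappa\le4$ if $\rho,\rho_T\le1/4$, and $\kappa\to1$ as both loads tend to zero. For $N_T=N_R=1$, every set of $s\le n/4$ time-frequency shifts thus has a unit window whose Gram matrix $G$ satisfies $\operatorname{tr}G^{-1}\le4s$. This is a quantitative counterpart of [4], [5] at a constant fraction of the critical density.

The proofs follow a strategy of Akbas and Sra [16]. They tilt a Gaussian measure by a determinant and use a matrix-weighted Poincaré inequality to obtain a closed inequality for an averaged resolvent. Their argument relies on log-concavity, which our weight lacks. We use plurisubharmonicity and the time-frequency symmetry of the model instead.

Collect the pulses in a vector $z\in\mathbb C^d$, $d=N_Tn$. The transpose $B(z)=A_S^{\mathsf T}=\sum_iz_iB_i$ is linear in $z$. Moreover $\sum_iB_iB_i^*=I$, since Gaussian pulses give $\mathbb EA_S^*A_S=I$. For $t>0$ put
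$$H=BB^*+tI,\qquad d\mu_t\propto(\det H)^{-1}e^{-\|z\|^2}dz,\qquad W=\mathbb E_tH^{-1},$$
where $\mathbb E_t$ is the expectation for the probability measure $\mu_t$. The bound $H\succeq tI$ and the Gaussian factor justify all differentiations and integrations by parts below.

**Lemma 2.** *For every support of load at most $\rho$ and every $t>0$,*
$$W^{-1}\succeq\mathbb E_tH-\rho I .$$

*Proof.* We use three classical facts, see [17, Chs. VII and VIII].

1. A holomorphic quotient of a flat Hermitian vector bundle is Griffiths semipositive.
2. (Demailly–Skoda.) If $Q$ is Griffiths semipositive, then $Q\otimes\det Q$ is Nakano semipositive.
3. (Hörmander's estimate for bundles.) Let $h$ be a smooth Nakano semipositive metric on a trivial bundle over $\mathbb C^d$. For every $\bar\partial$-closed form $v=\sum_iv_i\,d\bar z_i$, the equation $\bar\partial u=v$ has a solution with $\int|u|_h^2e^{-\|z\|^2}\le\int\sum_i|v_i|_h^2e^{-\|z\|^2}$, provided the right-hand side is finite.

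The quotient metric of the holomorphic surjection $[B(z),\sqrt tI]$ is $y\mapsto y^*H^{-1}y$. By the first two facts, $|y|_h^2=y^*H^{-1}y/\det H$ is Nakano semipositive.

Fix $x\in\mathbb C^s$ and apply the third fact to $v=\bar\partial(Hx)$, whose components are $v_i=BB_i^*x$. We obtain a holomorphic map $w=Hx-u$ with
$$\mathbb E_t(Hx-w)^*H^{-1}(Hx-w)\le\sum_ix^*B_i\,\mathbb E_t[B^*H^{-1}B]\,B_i^*x. \tag{8}$$
Both $H$ and $\mu_t$ are invariant under $z\mapsto e(\varphi)z$. By convexity, we may average $w$ over these rotations, which replaces it by the constant $w(0)$. Minimizing over constants shows that the left side of (8) is at least $x^*(\mathbb E_tH-W^{-1})x$.

On the right side, the complex conjugate of $B^*H^{-1}B$ equals
$$\sum_cr_cr_c^*\otimes P_c,\qquad P_c=A_c(A_c^*A_c+tI)^{-1}A_c^* .$$
Apply one time-frequency shift $U$ to all pulses. This replaces $A_c$ by $UA_cD_c$ with a diagonal unitary matrix $D_c$. It therefore preserves $\mu_t$ and replaces $P_c$ by $UP_cU^*$. Thus $\mathbb E_tP_c$ commutes with all time-frequency shifts and is a multiple of the identity. Since $\operatorname{tr}P_c\le|S_c|\le\rho n$, we obtain $\mathbb E_tP_c\preceq\rho I$. The right side of (8) is consequently at most $\rho\|x\|^2$. ∎

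*Proof of Theorem 3.* First apply the construction of $\mu_t$ to a single part $S_c$. Use the $N_T$ vectors $g_\beta$ of that class as coordinates, so that $\|z\|^2=n\sum_\beta\|g_\beta\|^2$.

The measure $\mu_t$ is invariant under a separate phase rotation of each $g_\beta$ and under common time-frequency shifts. Hence $\mathbb E_tg_\beta g_{\beta'}^*$ vanishes for $\beta\ne\beta'$ and is a multiple of $I$ for $\beta=\beta'$. It follows that $\mathbb E_tA_c^*A_c$ is diagonal, with entries $\mathbb E_t\|g_\beta\|^2$.

Substitute $\sqrt\lambda\,g_\beta$ for $g_\beta$ in the normalizing integral of $\mu_t$ and differentiate at $\lambda=1$. If $A_{c,\beta}$ consists of the columns of $A_c$ with angle $\beta$, this gives
$$n-n\,\mathbb E_t\|g_\beta\|^2=\mathbb E_t\operatorname{tr}\big[(A_cA_c^*+tI)^{-1}A_{c,\beta}A_{c,\beta}^*\big]\le\mathbb E_t\operatorname{tr}P_c\le\rho n .$$
So $\mathbb E_tH\succeq(t+1-\rho)I$, and Lemma 2 yields $W\preceq(t+1-2\rho)^{-1}I$.

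Let $Z(t)=\mathbb E\det(A_c^*A_c+tI)^{-1}$, where the expectation refers to Gaussian pulses. Then $(\log Z)'(t)=-\operatorname{tr}W$. Therefore $Z(t)(t+1-2\rho)^{|S_c|}$ is nondecreasing, and its limit at infinity is $1$. Monotone convergence as $t\downarrow0$ gives
$$\mathbb E\det(A_c^*A_c)^{-1}\le(1-2\rho)^{-|S_c|}.$$
The first assertion follows from (1) and Hölder's inequality over the $J$ classes. The second follows from Markov's inequality. ∎

*Proof of Theorem 4.* We now use $\mu_t$ for the whole support and write $\omega(t)=\|W\|$. The definition of $\rho_T$ gives, in the Frobenius norm,
$$\|B(v)\|_F^2\le\rho_T\|v\|^2\qquad(v\in\mathbb C^d). \tag{9}$$

Let $\psi=\|z\|^2+\log\det H$. For a unit vector $v$ put $\partial_v=\sum_iv_i\,\partial/\partial z_i$. Direct differentiation gives
$$\bar\partial_v\partial_v\psi=1+\operatorname{tr}\big[H^{-1}B(v)(I-B^*H^{-1}B)B(v)^*\big]\le1+\operatorname{tr}\big[H^{-1}B(v)B(v)^*\big].$$
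Integration by parts and (9) show that
$$\mathbb E_t[(v^*z)\,\partial_v\psi]=1,\qquad\mathbb E_t|\partial_v\psi|^2=\mathbb E_t\bar\partial_v\partial_v\psi\le1+\rho_T\omega .$$
By the Cauchy–Schwarz inequality, $\mathbb E_t|v^*z|^2\ge(1+\rho_T\omega)^{-1}$. In other words, the second moment of every linear form is at least $(1+\rho_T\omega)^{-1}$ times its Gaussian value. Applied to the conjugates of the entries of $B^*x$, this gives $\mathbb E_tBB^*\succeq(1+\rho_T\omega)^{-1}I$.

Lemma 2 now implies
$$\frac1\omega\ge t+\frac1{1+\rho_T\omega}-\rho,\qquad\text{and hence}\qquad(1+\rho\omega)(1+\rho_T\omega)>\omega .$$
The hypothesis $\sqrt\rho+\sqrt{\rho_T}\le1$ ensures that $\kappa$ is real and positive, and the last inequality shows that $\omega(t)\ne\kappa$. Since $\omega$ is continuous and $\omega(t)\le1/t$, we conclude that $\omega(t)<\kappa$ for all $t>0$.

Rescaling all of $z$ in the normalizing integral, as in the previous proof, gives $\mathbb E_t\|z\|^2=d-\sum_c\mathbb E_t\operatorname{tr}P_c\le d$. For each $t$ there is thus a point $z$ with
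$$\frac{\operatorname{tr}H^{-1}}{\kappa s}+\frac{\|z\|^2}d\le2 .$$
These points and the matrices $H^{-1}$ stay bounded as $t\downarrow0$. Along a subsequence we obtain pulses that satisfy the same inequality with $(A_S^*A_S)^{-1}$ in place of $H^{-1}$. The product of the two summands is then at most $1$, and it is invariant under scaling of $z$. Scaling to $\|z\|^2=d$ proves the upper bound.

For the lower bound, (9) shows that all pulses of energy $d$ satisfy $\operatorname{tr}A_S^*A_S\le\rho_Td=\eta_Ts$. Hence $\operatorname{tr}(A_S^*A_S)^{-1}\ge s^2/\operatorname{tr}A_S^*A_S\ge s/\eta_T$. ∎

## VIII. Conclusion

The conditioning estimate behind the nonuniform guarantee of [1] holds with one logarithm. For polynomially related dimensions, no waveform design can remove that logarithm on all perfectly balanced supports, even if the support is known in advance. For Doppler-free scenes in $J\le N_T$ classes, with up to $k\ge2$ targets per class, the optimal factor is of order $\log(2J)$. The determinant needs no such factor at loads below $1/2$. Neither does the mean-square error of designed pulses when $\sqrt\rho+\sqrt{\rho_T}\le1$.

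Two questions remain open. On the full delay-Doppler grid, our bounds leave a gap between $\log N_R$ and $\log N$ when $N_t$ is superpolynomial in $N_R$. We also do not know whether a mean-square bound as in Theorem 4 holds for Gaussian pulses, or without the condition on $\rho_T$.
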